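\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{How Many Orders of Belief Can Replace\\ Common Certainty of the Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can players who are not told the belief model reconstruct it well enough to play an equilibrium? This paper treats a model as the value of a signal, which each player computes from her first $k$ orders of belief and a public lottery. Information is partitional, players know their own beliefs exactly, and computation is free. One rule, fixed in advance, works in every model with at most $N$ states, with or without a common prior. At each state, with probability $1-O(\log N/k)$, a player names a finite type space, is certain that the others name the same one, and has exactly the beliefs about nature and their named types that it ascribes to her. Hence every finite game has a rule of play under which each type best responds with that probability. The rate is optimal for large $N\ge k^2$: in one game with two players and two actions, every rule has ex ante regret of order at least $\min\{1,\log N/k\}$ in some common-prior model with at most $N$ states. Thus, for small $\varepsilon$ and large $N$, expected regret $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log N)$ orders of belief in the worst case, while exact equilibrium takes $\Theta(N)$. For countable common-prior models, a number of orders proportional to the entropy of the prior achieves any fixed ex ante accuracy.
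\end{abstract}

\section{Introduction}

A Bayesian equilibrium is computed from a belief model, and the players are presumed to hold that model in common \cite{Aumann76,Aumann87}. The usual defense is that a player's infinite hierarchy of beliefs already determines the part of the model that is relevant to her \cite{MZ,BD}. Fukuda \cite{Fukuda} makes the presumption testable inside the model. He defines what it means to be certain of a \emph{signal}, that is, a function on the state space, and applies the definition to the players' type mappings. Under the Truth Axiom, common certainty of these mappings forces all players to have the same knowledge. He also shows that the epistemic characterization of iterated strict dominance does not need this common certainty. This leaves open what happens with asymmetric information and equilibrium play.

The present paper pursues two questions about that case. First, how much of her own hierarchy must a player examine before the players can share a model? Second, how much of it does equilibrium play require? Without a common model, these become quantitative questions, and they turn out to have the same answer.

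Section \ref{sec:reports} sets up the test. Each player has a signal, her \emph{report}, whose value is an entire type space together with her own type in it. The report must be computed from her first $k$ orders of belief and a public lottery, by a rule that does not depend on the model. Her report is \emph{error-free} if her actual belief about nature and the others' reports is the belief that her reported type space ascribes to her. In particular, she is then certain that the others report the same type space. If all reports are error-free at all states, the players are commonly certain of the reported type space in Fukuda's sense, and it reproduces their hierarchies. Achieving this in all models with $N$ states takes a number of orders linear in $N$.

The first main result, Theorem \ref{thm:main} in Section \ref{sec:certainty}, shows that a small probability of error reduces this number exponentially. There is a rule under which, in every partitional model with at most $N$ states and at every state, each player's report is error-free with probability at least
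\[
1-\frac{25\log_2N}{k}.
\]
The probability refers to the lottery alone. The rule does not use $N$. The bound requires no common prior and depends neither on the number of players nor on how small the probabilities in the model are. Theorem \ref{thm:entropy} treats countable models with a common prior. There the entropy of the prior takes the place of $\log N$, the guarantee is ex ante and has a square-root rate, and the reported type space has a common prior of its own.

Section \ref{sec:games} turns to games. If each player follows a preassigned equilibrium of the type space she reports, then she best responds in the actual model whenever her report is error-free. The second main result, Theorem \ref{thm:lower}, shows that no method does better than this in general, whether or not it passes through reports. In one game with two players and two actions, every rule has ex ante regret of order at least $\min\{1,\log(N/k)/k\}$ in some common-prior model with at most $N$ states, once $N/k$ exceeds a constant. The two bounds match for large $N\ge k^2$. In the worst case, therefore, approximate equilibrium play needs as many orders of belief as the approximate reconstruction of a common model, up to a constant factor.

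The closest earlier results are qualitative. Samet \cite{Samet} recovers the common prior as a limit of iterated expectations. Yildiz \cite{Yildiz} selects equilibria on all finite type spaces as a function of the infinite hierarchies, and Friedenberg and Meier \cite{FM} study obstacles to extending equilibria to larger type spaces. Rubinstein \cite{Rubinstein} and Weinstein and Yildiz \cite{WY} show that exact predictions can depend on arbitrarily high orders. Gensbittel, P\k{e}ski, and Renault \cite{GPR} show that arbitrarily high orders matter ex ante when the game may vary with the order. For uncountable models, Hellman and Levy \cite{HL17,HL22} relate the existence of measurable equilibria and approximate equilibria to the common knowledge relation. Simon and Tomkowicz \cite{ST} give a three-player game with no measurable ex ante approximate equilibrium. Their idea that branching can defeat a small fraction of mistakes is also behind Theorem \ref{thm:lower}. I know of no earlier sublinear bound on the orders of belief that suffice for all games, and of no matching lower bound. The proofs borrow tools from metric partitioning, information theory, and the study of random circuits, which are credited where they are used.

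The results keep one common element: the players follow the same rule. This is a convention that can be fixed once for all models. They also measure only the orders of belief that a player consults, and not the precision or computation she needs. The public lottery is necessary for the state-by-state guarantees (Proposition \ref{prop:chain}). Whether it is necessary for the ex ante guarantees is left open.

Section \ref{sec:setup} introduces belief models, and Section \ref{sec:reports} introduces reports. Sections \ref{sec:certainty} and \ref{sec:games} state and discuss the main results. The Appendix contains the proofs.

\section{Framework}\label{sec:setup}

Fix a set $I$ of $n\ge2$ players, where $n$ is finite, and a non-empty set $S$ of states of nature. Write $\Delta(X)$ for the set of countably supported probability distributions on $X$, and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ for the total variation distance.

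\subsection{A Belief Model}

A \emph{belief model} is a tuple $\langle\Omega,s,(\tau_i)_{i\in I}\rangle$. Here $\Omega$ is a non-empty, at most countable set of states, $s:\Omega\to S$ specifies the state of nature, and $\tau_i:\Omega\to\Delta(\Omega)$ is player $i$'s type mapping. Two properties are part of the definition.
\begin{enumerate}
\item \emph{Certainty of own type}: $\tau_i(\omega)(\omega')>0$ implies $\tau_i(\omega')=\tau_i(\omega)$.
\item \emph{Truth Axiom}: $\tau_i(\omega)(\omega)>0$.
\end{enumerate}
The supports $\Pi_i(\omega)$ of the distributions $\tau_i(\omega)$ then form a partition of $\Omega$ into \emph{cells}. A \emph{common prior} is a distribution $P$ with full support such that $\tau_i(\omega)=P(\cdot\mid\Pi_i(\omega))$ for all $i$ and $\omega$. It is assumed only where stated.

Two states are \emph{adjacent} if some player has a cell containing both. Let $d$ be the resulting graph distance. The event that everybody is certain of $E$ is
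\[
B_I(E)=\{\omega\mid\Pi_i(\omega)\subseteq E\text{ for all }i\}.
\]
Thus $\omega\in B_I^r(E)$ if and only if $E$ contains all states within distance $r$ of $\omega$. Following \cite{Fukuda}, the players are \emph{commonly certain} of a signal $x:\Omega\to X$ if each event $E=x^{-1}(\{v\})$ satisfies $E\subseteq B_I(E)$.

\subsection{Finite-Order Beliefs}

Let $\HH^0=S$ and $\HH^{m+1}=S\times\Delta(\HH^m)^I$. These sets do not depend on a model. In a belief model, define $h^0=s$ and
\[
h_i^{m+1}(\omega)=\tau_i(\omega)\circ(h^m)^{-1},\qquad
h^{m+1}(\omega)=\bigl(s(\omega),(h_i^{m+1}(\omega))_{i\in I}\bigr).
\]
Call $h_i^m(\omega)$ player $i$'s \emph{$m$-th order belief}, and call $h^m(\omega)\in\HH^m$ the \emph{$m$-description} of $\omega$. Her \emph{hierarchy} is the sequence $(h_i^m(\omega))_{m\ge1}$.

Regard $\bar\tau=\frac1n\sum_i\tau_i$ as a Markov kernel on $\Omega$. Below, ``determines'' always means determines through a function that is the same for all belief models.

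\begin{lem}\label{lem:det}
Let $m,r\ge0$.
\begin{enumerate}
\item $h^{m+1}(\omega)$ determines $h^m(\omega)$, and $h_i^{m+2}(\omega)$ determines $h_i^{m+1}(\omega)$.
\item $h^{m+r}(\omega)$ determines the set $\{h^m(\omega')\mid d(\omega,\omega')\le r\}$ and the distribution of $h^m$ under $\bar\tau^r(\omega)$.
\end{enumerate}
\end{lem}

By the first part, the $k$-th order belief contains the first $k$ orders. By the second, it reveals descriptions of nearby states. It need not reveal whether two states with the same description are the same state.

\section{When Do the Players Report the Same Model Correctly?}\label{sec:reports}

\subsection{Models as Values of Signals}

A \emph{type space} is a tuple $M=(T_j,\beta_j)_{j\in I}$, where each $T_j$ is a non-empty, at most countable set and $\beta_j:T_j\to\Delta(S\times T_{-j})$. Its types have hierarchies, defined by the recursion above. The Truth Axiom is not required of a type space. A \emph{report} of player $i$ is a pair $(M,t_i)$ with $t_i\in T_i$.

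\begin{defi}
A \emph{reporting rule of depth $k$} consists of a probability space $(\Lambda,\PP)$, called the \emph{lottery}, and of maps $\varphi_i$ from $\Delta(\HH^{k-1})\times\Lambda$ to reports of player $i$. For each fixed first argument, $\varphi_i$ takes countably many values, each on a measurable set.
\end{defi}

The lottery is public and independent of the state. Given its outcome $\lambda$, the rule defines in every belief model the signals
\[
x_i(\omega)=(M_i(\omega),t_i(\omega))=\varphi_i(h_i^k(\omega),\lambda).
\]
I suppress $\lambda$ in the notation. The symbols $\PP$ and $\EE$ refer to the lottery unless otherwise stated.

\begin{defi}
Let $x_i(\omega)=(M,t_i)$, where $M=(T_j,\beta_j)_{j\in I}$. Let $\widehat\beta$ be the distribution of $(s,(M,t_j)_{j\ne i})$ when $(s,t_{-i})$ has distribution $\beta_i(t_i)$. Player $i$'s \emph{error} at $\omega$ is
\[
e_i(\omega)=\bigl\|\tau_i(\omega)\circ(s,x_{-i})^{-1}-\widehat\beta\bigr\|.
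\]
\end{defi}

In words, a report asserts that everybody uses the type space $M$, and that nature and the others' types are distributed as $M$ says. The error is the distance between this assertion and what the player actually believes. Agreement on $M$ alone would be easy, since the players could always report one fixed type space. The error also requires them to locate themselves in it consistently.

\subsection{Error-Free Reports}

\begin{prop}\label{prop:exact}
\leavevmode
\begin{enumerate}
\item Fix a belief model and an outcome of the lottery, and suppose that $e_i(\omega)=0$ for all $i$ and $\omega$. Then the signals $M_i$ coincide, and the players are commonly certain of this signal. Moreover, the hierarchy of $t_i(\omega)$ in $M_i(\omega)$ is player $i$'s actual hierarchy at $\omega$.
\item For each $N$, there is a reporting rule of depth $2N$, with a trivial lottery, whose errors vanish in all belief models with at most $N$ states.
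\end{enumerate}
\end{prop}

Part (1) connects errors with common certainty. The signal tested in \cite{Fukuda} takes the current profile of beliefs as its value, so common certainty of it leaves no private information. Here the common value is the type space, and each player's position in it may remain private.

Part (2) is the standard partition-refinement argument, which goes back to Moore \cite{Moore}. It serves as a benchmark. Proposition \ref{prop:chain} below shows that its linear depth is unavoidable.

\section{How Many Orders of Belief Let the Players Share a Model?}\label{sec:certainty}

I now allow a small probability of error.

\begin{thm}\label{thm:main}
For every $k\ge1$, there is a reporting rule of depth $k$ that reports only finite type spaces and has the following properties. Consider any belief model with at most $N$ states, where $N\ge2$, and any state $\omega$.
\begin{enumerate}
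\item For every player $i$,
\[
\PP\bigl(e_i(\omega)=0\bigr)\ge1-\frac{25\log_2N}{k}.
\]
\item For every $r\ge1$, with probability at least $1-25r\log_2N/k$ there is a type space $M$ such that $\omega\in B_I^r(\{M_j=M\text{ for all }j\})$.
\end{enumerate}
\end{thm}

The rule has to overcome two obstacles. The first is that the players see different parts of the model. The lottery draws a radius and a ranking of descriptions, and each player adopts as her \emph{center} the best-ranked description within that radius. The number of descriptions in sight can double only $\log_2N$ times as the radius grows, so nearby players usually adopt the same center. This is the random partition of Calinescu, Karloff, and Rabani \cite{CKR} (see also \cite{FRT}), applied to descriptions because the states have no names.

The second obstacle is that finite-order beliefs do not form a type space. Beliefs of order $m+1$ concern beliefs of order $m$, and one belief of order $m$ can have several extensions. The rule closes this regress at a random order $m$. It gives each $m$-th order belief the extension that is most frequent around the center. Whenever a player's actual extension is a different one, the number of descriptions compatible with her beliefs falls by at least one half. This too can happen only $\log_2N$ times, as in the heavy-path argument of \cite{SleatorTarjan}.

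With a common prior, the theorem also yields a statement about all orders at once. As in \cite{MS}, an event $E$ is common $p$-belief on any set $G\subseteq E$ such that $\tau_i(\omega)(G)\ge p$ for all $i$ and all $\omega\in G$.

\begin{cor}\label{cor:pbelief}
In Theorem \ref{thm:main}, suppose that the model has a common prior, and let $0<p<1/n$. Draw the state from the prior and run the lottery. With probability at least
\[
1-\frac{25\,n\log_2N}{k(1-np)},
\]
there is a type space $M$ for which the event ``everybody reports $M$ without error'' is true and is common $p$-belief.
\end{cor}

Theorem \ref{thm:main} counts all states, however unlikely, and the reported type space need not have a common prior. The next result removes both features, at the price of an ex ante guarantee and a slower rate. Write $H(P)=-\sum_\omega P(\omega)\ln P(\omega)$.

\begin{thm}\label{thm:entropy}
For every $k\ge3$, there is a reporting rule of depth $k$ that reports only type spaces with a common prior and has the following property. In every belief model with a common prior $P$ of finite entropy, and for every player $i$,
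\[
\sum_{\omega\in\Omega}P(\omega)\,\EE[e_i(\omega)]\le 9n\sqrt{H(P)/k}.
\]
\end{thm}

This rule builds its prior from iterated beliefs, in the spirit of \cite{Samet}. It does not wait for them to converge to $P$, which can take arbitrarily long even for a fixed number of states. It only needs an order at which one more iteration loses little information. The entropy bounds the total loss, as in the entropy method for random walks \cite{KV}.

\section{How Much of the Model Does Equilibrium Play Need?}\label{sec:games}

\subsection{A Game, a Rule of Play, and Regret}

A \emph{game} is a tuple $\Gamma=\langle(A_i)_{i\in I},(u_i)_{i\in I}\rangle$ with finite non-empty action sets $A_i$ and payoff functions $u_i:S\times\prod_jA_j\to[0,1]$. Payoffs are extended to independent mixed actions.

A \emph{rule of play of depth $k$} consists of a lottery and, for each $i$, a map from $\Delta(\HH^{k-1})\times\Lambda$ to $\Delta(A_i)$ that is measurable in its second argument. In each belief model, each outcome of the lottery gives strategies $\sigma_i:\Omega\to\Delta(A_i)$. Player $i$'s \emph{regret} at $\omega$ is
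\[
\reg_i(\omega)=\max_{a_i\in A_i}\sum_{\omega'}\tau_i(\omega)(\omega')
\Bigl[u_i\bigl(s(\omega'),a_i,\sigma_{-i}(\omega')\bigr)-u_i\bigl(s(\omega'),\sigma_i(\omega),\sigma_{-i}(\omega')\bigr)\Bigr].
\]
Under a common prior $P$, her \emph{ex ante regret} is $\sum_\omega P(\omega)\,\EE[\reg_i(\omega)]$.

Regret is the gain available to a player who is told the actual model and who sees the outcome of the lottery. It vanishes everywhere exactly when $\sigma$ is a Bayesian equilibrium of the actual model.

\subsection{Equilibrium Play without Common Certainty of the Model}

A reporting rule induces a rule of play. Choose in advance an equilibrium of $\Gamma$ on every type space that the rule can report, and let each player act as her reported type does. The proof of the next theorem shows that, for any such choice,
\begin{equation}\label{eq:regret}
\reg_i(\omega)\le2e_i(\omega).
\end{equation}

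\begin{thm}\label{thm:play}
Let $\Gamma$ be a game.
\begin{enumerate}
\item For every $k\ge1$, there is a rule of play of depth $k$ such that, for every $N\ge2$, every belief model with at most $N$ states, every $\omega$, and every $i$,
\[
\PP\bigl(\reg_i(\omega)=0\bigr)\ge1-\frac{25\log_2N}{k}.
\]
\item For every $k\ge3$, there is a rule of play of depth $k$ under which each player's ex ante regret is at most $18n\sqrt{H(P)/k}$ in every belief model with a common prior $P$ of finite entropy.
\end{enumerate}
\end{thm}

\begin{rmk}
Some games need less. Suppose that the action sets are linearly ordered and that payoffs have increasing differences at every state of nature. Start from the greatest actions and iterate greatest best responses, as in \cite{VanZandt}. The $m$-th iterate depends only on $m$-th order beliefs, and each type lowers her action at most $|A_i|-1$ times. Stop at an order drawn uniformly from $\{1,\dots,k\}$. Then each type best responds with probability at least $1-(|A_i|-1)/k$, whatever the size of the model.
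\end{rmk}

\subsection{The Number of Orders Cannot Be Reduced}

One might hope that every fixed game allows a bound independent of $N$. The following game does not. Let $I=\{1,2\}$ and $A_1=A_2=\{-1,1\}$. Let $F$ be the set of the four maps from $\{-1,1\}$ to itself, and let $S=F\times F$. In the \emph{guessing game} $\Gamma^*$, at the state of nature $(f_1,f_2)$, player $i$ receives $1$ if $a_i=f_i(a_{-i})$ and $0$ otherwise. Depending on nature, she wants to match her opponent, to mismatch him, or to take one particular action.

\begin{thm}\label{thm:lower}
There are constants $c_*,C_*>0$ with the following property. Let $k\ge1$ and $N\ge C_*k$. For every rule of play of depth $k$ in $\Gamma^*$, there is a belief model with a common prior and at most $N$ states in which the sum of the players' ex ante regrets is at least
\[
c_*\min\Bigl\{1,\frac{\ln(N/k)}{k}\Bigr\}.
\]
\end{thm}

The rule may depend on $N$ and may use any lottery. By \eqref{eq:regret}, half of the same bound applies to the sum of the ex ante errors of every reporting rule for this $I$ and $S$. If $N\ge\max\{k^2,C_*^2\}$, then $N\ge C_*k$ and $\ln(N/k)\ge\frac12\ln N$. Together with Theorems \ref{thm:main} and \ref{thm:play}, this gives the exact rate.

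\begin{cor}\label{cor:rate}
Let $I$ and $S$ be as in $\Gamma^*$, and let $N\ge\max\{2,k^2,C_*^2\}$. Evaluate rules of depth $k$ by their worst case over players and over common-prior models with at most $N$ states. The infimum of the ex ante error of a reporting rule and the infimum of the ex ante regret of a rule of play in $\Gamma^*$ are both
\[
\Theta\bigl(\min\{1,\log N/k\}\bigr),
\]
with absolute constants. In particular, for all sufficiently small $\varepsilon$ and all $N$ large relative to $1/\varepsilon$, the least depth that achieves accuracy $\varepsilon$ in either task is $\Theta(\varepsilon^{-1}\log N)$.
\end{cor}

The models in the proof are layered circuits of majority gates, with types as gates. Best responses carry information up the circuit, and each layer is an error-correcting encoding of the layer below. A player of depth $k$ cannot see far down, so the rule must interrupt this flow. Because of the encoding, it can do so only by failing on a constant fraction of some layer. Sacrificing a single layer would be cheap. But all layers look alike from the inside, and they are too wide for their members to single one out. So a rule that fails on one layer fails on all layers away from the boundary.

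The last result explains the two concessions in Theorem \ref{thm:main}, namely the error and the lottery. It is a version of the infection argument of \cite{Rubinstein}.

\begin{prop}\label{prop:chain}
For every $k\ge1$, there are two common-prior models with $2k+2$ states each and with the following property. For every rule of play of depth $k$ in $\Gamma^*$ and every outcome of its lottery, some player has regret above $1/50$ at some state of one of the two models.
\end{prop}

Hence exact equilibrium in all models with at most $N$ states requires $k>N/2-1$, and so do error-free reports. The same holds for a state-by-state regret bound of $1/50$ without a lottery. By Proposition \ref{prop:exact} and \eqref{eq:regret}, depth $2N$ suffices for all three. With a public lottery and a fixed small probability of error, the required depth falls from order $N$ to order $\log N$.

\appendix

\section{Proofs}

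\subsection{Proofs for Sections \ref{sec:setup} and \ref{sec:reports}}

\begin{proof}[Proof of Lemma \ref{lem:det}]
The description $h^1$ contains $h^0$. If $h^{m+1}$ determines $h^m$, then the distribution of $h^{m+1}$ determines that of $h^m$. So $h_i^{m+2}$ determines $h_i^{m+1}$, and $h^{m+2}$ determines $h^{m+1}$. This proves (1).

For (2), use induction on $r$, the case $r=0$ being trivial. The description $h^{m+r+1}(\omega)$ contains the distribution of $h^{m+r}$ under each $\tau_i(\omega)$. The supports of these distributions consist of the $(m+r)$-descriptions of the states adjacent to $\omega$, including $\omega$. Apply the induction hypothesis to each of them, and take the union of the sets and the average of the distributions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
(1) The equality $e_i(\omega)=0$ implies that $M_j=M_i(\omega)$ on $\Pi_i(\omega)$ for all $j$. Since $\omega\in\Pi_i(\omega)$, the signals coincide. They are constant on every cell, which is common certainty. Also, the distribution of $(s,t_{-i})$ under $\tau_i(\omega)$ is $\beta_i(t_i(\omega))$. By induction on $m$, reported and actual $m$-th order beliefs are equal.

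(2) The disjoint union of two models with at most $N$ states is a model with at most $2N$ states. In it, the partitions induced by $h^0,h^1,\dots$ become successively finer. The partition of $h^{m+1}$ depends only on $s$, the type mappings, and the partition of $h^m$. So once two consecutive partitions agree, all later ones do, and they are constant from $m=2N-1$ on. Hence, among models with at most $N$ states, $h_i^{2N}(\omega)$ determines player $i$'s hierarchy.

A finite set of sequences is determined by its finite truncations, and so is a distribution on such a set. By Lemma \ref{lem:det}, her hierarchy therefore determines the set of hierarchies that occur in the connected component of $\omega$. Each of these determines a distribution over nature and the others' hierarchies. Let her report the resulting type space, with her own hierarchy as her type. This type space is the same throughout the component, and all errors vanish.
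\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The bounds are vacuous for $k<6$. Let $k\ge6$ and $K=\lfloor k/3\rfloor-1$, so that $K\ge k/8$ and $3K+3\le k$. I define the rule on beliefs that arise in finite models. Elsewhere, and on null sets of the lottery, it is arbitrary.

\medskip\noindent\emph{Step 1: the lottery and the centers.}
The lottery consists of a radius $\rho$ and an order $m$, both uniform on $\{1,\dots,K\}$, and of a rank, uniform on $[0,1]$, for each element of $\HH^{2K+2}$. All of these are independent. Player $i$'s set of candidates at $\omega$ is
\[
C_i(\omega)=\{h^{2K+2}(\omega'')\mid d(\omega',\omega'')\le\rho\text{ for some }\omega'\in\Pi_i(\omega)\}.
\]
By Lemma \ref{lem:det}, it is determined by $\rho$ and $h_i^{3K+3}(\omega)$. Her center $c_i(\omega)$ is the candidate of least rank.

\medskip\noindent\emph{Step 2: the type space of a center.}
For a description $c=h^{2K+2}(\omega_c)$, put
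\[
U(c)=\{h^{K+1}(\omega')\mid d(\omega_c,\omega')\le K+1\}.
\]
By Lemma \ref{lem:det}, this set depends only on $c$, and not on the model or the choice of $\omega_c$. If $c=c_i(\omega)$, then $\omega_c$ can be chosen within distance $\rho+1$ of every state of $\Pi_i(\omega)$. Thus
\begin{equation}\label{eq:cover}
h^{K+1}(\Pi_i(\omega))\subseteq U(c_i(\omega)).
\end{equation}

For $u\in U(c)$ and $1\le l\le K+1$, let $u_j^l$ be the $l$-th order belief of player $j$ that $u$ determines. Define $M(c,m)=(T_j,\beta_j)_{j\in I}$ as follows. Let $T_j=\{u_j^m\mid u\in U(c)\}$. For $t\in T_j$, let $t^+$ be the most frequent value of $u_j^{m+1}$ among the $u\in U(c)$ with $u_j^m=t$. Ties are broken by a fixed linear order. Note that $t^+$ is a distribution on $\HH^m$. If it is concentrated on $S\times\prod_lT_l$, let $\beta_j(t)$ be its marginal on $S\times T_{-j}$. Otherwise let $\beta_j(t)$ be a point mass chosen as a function of $c$ and $m$.

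Player $i$ reports $\bigl(M(c_i(\omega),m),\,h_i^m(\omega)\bigr)$. By \eqref{eq:cover}, this is a valid report.

\medskip\noindent\emph{Step 3: nearby players have the same center.}
Fix $\omega$ and $r\ge1$. Let $D_l=\{h^{2K+2}(\omega')\mid d(\omega,\omega')\le l\}$, so that $1\le|D_l|\le N$. Suppose that $\rho\ge r$. For every $j$ and every $\omega'$ with $d(\omega,\omega')\le r$,
\[
D_{\rho-r}\subseteq C_j(\omega')\subseteq D_{\rho+r+1}.
\]
If the element of least rank in $D_{\rho+r+1}$ belongs to $D_{\rho-r}$, then all these $c_j(\omega')$ coincide. Given $\rho$, this fails with probability
\[
1-\frac{|D_{\rho-r}|}{|D_{\rho+r+1}|}\le\ln|D_{\rho+r+1}|-\ln|D_{\rho-r}|.
\]
In the sum over $\rho$, each increment $\ln|D_{l+1}|-\ln|D_l|$ appears at most $2r+1$ times. There are at most $r-1$ values $\rho<r$. So the centers within distance $r$ of $\omega$ fail to coincide with probability at most
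\begin{equation}\label{eq:centers}
\frac{(2r+1)\ln N+r-1}{K}\le\frac{3r\log_2N}{K}.
\end{equation}
Since $K\ge k/8$, this proves (2).

\medskip\noindent\emph{Step 4: a player usually has the chosen extension.}
Fix $i$ and $\omega$, and condition on $\rho$ and the ranks. This fixes $c=c_i(\omega)$, while $m$ remains uniform. For $1\le l\le K+1$, let
\[
\nu_l=|\{u\in U(c)\mid u_i^l=h_i^l(\omega)\}|.
\]
This sequence is non-increasing. It satisfies $\nu_1\le N$, and $\nu_{K+1}\ge1$ by \eqref{eq:cover}. Suppose that $h_i^{m+1}(\omega)\ne(h_i^m(\omega))^+$. Then another extension is at least as frequent as $h_i^{m+1}(\omega)$, so $\nu_{m+1}\le\nu_m/2$. This can occur for at most $\log_2N$ values of $m$.

Now suppose that all centers within distance $1$ of $\omega$ coincide and that $h_i^{m+1}(\omega)=(h_i^m(\omega))^+$. On $\Pi_i(\omega)$, each player $j$ then reports $(M(c,m),h_j^m)$. By \eqref{eq:cover}, $h_i^{m+1}(\omega)$ is concentrated on $S\times\prod_lT_l$. So $\beta_i(h_i^m(\omega))$ is the distribution of $(s,h_{-i}^m)$ under $\tau_i(\omega)$, and $e_i(\omega)=0$. Using the left side of \eqref{eq:centers} with $r=1$,
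\[
\PP(e_i(\omega)>0)\le\frac{3\ln N+\log_2N}{K}\le\frac{25\log_2N}{k}.
\]
This proves (1). \qed

\subsection{Proof of Corollary \ref{cor:pbelief}}

The argument is a version of the critical path argument of Kajii and Morris \cite{KM}. Fix an outcome of the lottery. Let $G$ initially be the set of states at which all errors vanish, and let $\varepsilon=1-P(G)$. As long as some player has a cell $\Pi$ with $0<P(G\cap\Pi)<pP(\Pi)$, mark that cell of that player and remove it from $G$. A marked cell is never selected again. Consider
\[
\Psi=\sum_{\omega\notin G}P(\omega)\,|\{i\mid\Pi_i(\omega)\text{ is unmarked for }i\}|.
\]
Initially $\Psi=n\varepsilon$. A step that removes mass $g=P(G\cap\Pi)$ changes $\Psi$ by at most
\[
-(P(\Pi)-g)+(n-1)g\le-g\,\frac{1-np}{p}.
\]
Since $\Psi\ge0$, the total mass removed is at most $np\varepsilon/(1-np)$. The final set therefore has $P(G)\ge1-\varepsilon/(1-np)$.

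For $\omega\in G$ we have $\tau_i(\omega)(G)\ge p$, and everybody reports $M_i(\omega)$ on $G\cap\Pi_i(\omega)$. So, for each $M$, the set $G\cap\{M_j=M\text{ for all }j\}$ witnesses the required common $p$-belief. Finally, $\EE[\varepsilon]\le25n\log_2N/k$ by Theorem \ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Write $\KL$ for relative entropy and $\MI$ for mutual information. I use the chain rule, data processing, the convexity of $\KL$, and Pinsker's inequality $\|\mu-\nu\|\le\sqrt{\KL(\mu\,\|\,\nu)/2}$; see \cite{CT}. Let $K=\lfloor k/3\rfloor\ge k/5$. I define the rule on beliefs that arise in common-prior models.

\medskip\noindent\emph{Step 1: the rule.}
The lottery consists of $\rho$ uniform on $\{0,\dots,K-1\}$, of $m$ uniform on $\{1,\dots,K\}$, and of standard exponential variables $\xi_c$ for $c\in\HH^{2K}$, all independent. For $\mu\in\Delta(\HH^{2K})$, let $\gamma(\mu)$ be the minimizer of $\xi_c/\mu(c)$ over the support of $\mu$. It exists and is unique almost surely, and its distribution is $\mu$. This is a standard form of correlated sampling (see \cite{AS}). For $c$ in both supports,
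\[
\PP(\gamma(\mu)=\gamma(\mu')=c)
=\Bigl(\sum_{c'}\max\Bigl\{\frac{\mu(c')}{\mu(c)},\frac{\mu'(c')}{\mu'(c)}\Bigr\}\Bigr)^{-1}
\ge\frac{\min\{\mu(c),\mu'(c)\}}{1+\|\mu-\mu'\|}.
\]
Summing over $c$ gives
\begin{equation}\label{eq:sampling}
\PP(\gamma(\mu)\ne\gamma(\mu'))\le2\|\mu-\mu'\|.
\end{equation}

Player $i$'s center $c_i(\omega)$ is obtained by applying $\gamma$ to the distribution of $h^{2K}$ under $\tau_i(\omega)\bar\tau^\rho$. By Lemma \ref{lem:det}, this uses only $h_i^{3K}(\omega)$. For $c=h^{2K}(\omega_c)$, let $Q_c$ be the distribution of $h^m$ under $\bar\tau^\rho(\omega_c)$. It is determined by $c$, $\rho$, and $m$. It is a distribution over nature and profiles of $m$-th order beliefs, so conditioning turns it into a type space with common prior $Q_c$.

Player $i$ reports this type space for $c=c_i(\omega)$, and the type $h_i^m(\omega)$. The report is valid because $\bar\tau$ is reversible with respect to $P$. Indeed, we can choose $\omega'\in\Pi_i(\omega)$ and $\omega_c$ with $\bar\tau^\rho(\omega')(\omega_c)>0$. Then $\bar\tau^\rho(\omega_c)(\omega')>0$, so her type has positive probability under $Q_c$.

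\medskip\noindent\emph{Step 2: two telescoping sums.}
Let $(X_l)_{l\ge0}$ be the Markov chain with kernel $\bar\tau$ and $X_0\sim P$. Put
\[
J_\rho=\MI(X_0;X_\rho),\qquad
\kappa_{j,\rho}=\MI\bigl(X_0;X_\rho\mid\Pi_j(X_0)\bigr)=J_\rho-\MI\bigl(\Pi_j(X_0);X_\rho\bigr).
\]
We have $\bar\tau^{\rho+1}(\omega)=\frac1n\sum_j\tau_j(\omega)\bar\tau^\rho$. By convexity, $J_{\rho+1}\le\frac1n\sum_j\MI(\Pi_j(X_0);X_\rho)$. Hence $\sum_j\kappa_{j,\rho}\le n(J_\rho-J_{\rho+1})$, where $J_0=H(P)$.

Fix $i$, and let $\theta_m$ be the conditional entropy of $h_i^{m+1}$ given $h_i^m$ under $P$. Both sums telescope:
\begin{equation}\label{eq:telescope}
\sum_{\rho=0}^{K-1}\sum_j\kappa_{j,\rho}\le nH(P),\qquad
\sum_{m=1}^K\theta_m\le H(P).
\end{equation}

\medskip\noindent\emph{Step 3: the error.}
Fix $\rho$ and $m$. In this step, probabilities refer to $\omega\sim P$ and to the $\xi_c$. Let $c$ be obtained by applying $\gamma$ to the distribution of $h^{2K}$ under $\bar\tau^\rho(\omega)$. Then $(\omega,c)$ is distributed as $(X_0,h^{2K}(X_\rho))$. Put $Y=h^m(\omega)$. By reversibility, $\Law(Y\mid c)=Q_c$.

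Let $\alpha$ be the probability that $c_j(\omega)\ne c$ for some $j$. The quantity $\kappa_{j,\rho}$ is the mean of $\KL(\bar\tau^\rho(\omega)\,\|\,\tau_j(\omega)\bar\tau^\rho)$. So \eqref{eq:sampling} and Pinsker's inequality give
\[
\alpha\le2\sum_j\sqrt{\kappa_{j,\rho}/2}.
\]
By the definition of the error,
\[
e_i(\omega)\le\tau_i(\omega)(\{c_j\ne c_i\text{ for some }j\})
+\bigl\|h_i^{m+1}(\omega)-Q_{c_i(\omega)}(\,\cdot\mid h_i^m(\omega))\bigr\|.
\]
The first term has mean at most $\alpha$, because $P$ is a common prior. Replacing $c_i(\omega)$ by $c$ in the second term changes its mean by at most $\alpha$. After this replacement, the second term is at most
\[
\bigl\|h_i^{m+1}-\Law(Y\mid c,h_i^{m+1})\bigr\|
+\bigl\|\Law(Y\mid c,h_i^{m+1})-\Law(Y\mid c,h_i^m)\bigr\|.
\]
Now $h_i^{m+1}=\Law(Y\mid\Pi_i)$. By Jensen's inequality, conditionally on $(c,h_i^{m+1})$, the mean of the first summand is at most the mean of $\|\Law(Y\mid\Pi_i)-\Law(Y\mid c,\Pi_i)\|$. This is at most
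\[
\sqrt{\MI(Y;c\mid\Pi_i)/2}\le\sqrt{\kappa_{i,\rho}/2}.
\]
The mean of the second summand is at most
\[
\sqrt{\MI(Y;h_i^{m+1}\mid c,h_i^m)/2}\le\sqrt{\theta_m/2}.
\]
Thus the mean error is at most $5\sum_j\sqrt{\kappa_{j,\rho}/2}+\sqrt{\theta_m/2}$. Average over $\rho$ and $m$. By the Cauchy--Schwarz inequality and \eqref{eq:telescope}, the result is at most
\[
(5n+1)\sqrt{\frac{H(P)}{2K}}\le9n\sqrt{\frac{H(P)}{k}}.\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:play}}

A game has an equilibrium on every countable type space. Indeed, the strategy profiles form a compact convex product of simplices and interim payoffs are continuous, so the Kakutani--Fan--Glicksberg theorem applies. Choose one equilibrium for each type space that the rule can report.

Each player's mixed action is now a function of her report. For any action of player $i$, her payoff is therefore a $[0,1]$-valued function of $(s,x_{-i})$. Its expectations under her actual belief and under $\widehat\beta$ differ by at most $e_i(\omega)$. Her mixed action is optimal under $\widehat\beta$, which proves \eqref{eq:regret}. Now apply Theorems \ref{thm:main} and \ref{thm:entropy}. \qed

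\subsection{Circuits as Belief Models, and Proof of Proposition \ref{prop:chain}}

A \emph{circuit} is a finite directed bipartite graph without isolated vertices, whose two vertex classes are owned by the two players. Each edge $e$ has a weight $w_e>0$ and a distribution $\mu_e\in\Delta(F)$. The weights sum to one.

A circuit defines a common-prior model for $\Gamma^*$. Nature draws an edge $e=(x\to y)$ according to the weights. The owner of $y$ receives a map $f$ drawn from $\mu_e$. The owner of $x$ receives an independent, uniformly drawn constant map. Each player observes only her own endpoint of $e$. There are at most eight states per edge, and the cells correspond to the vertices.

Given strategies, let $z_y\in[-1,1]$ be the mean action at $y$. Let $g_y$ be the sum, over the edges $e=(x\to y)$, of the mean of $f(a_x)$, where $f\sim\mu_e$ and $a_x$ is the action at $x$. In all circuits below, the edges entering $y$ have a common weight $w_y$. On an edge leaving $y$, both of its actions earn $1/2$. So the regret at $y$, multiplied by the prior probability of its cell, equals
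\begin{equation}\label{eq:loss}
\tfrac12w_yr_y,\qquad\text{where}\quad r_y=|g_y|\,(1-z_y\sgn g_y).
\end{equation}
Here $\sgn0=1$. By induction on $k$, the $k$-th order belief at $y$ depends only on the vertices within distance $k-1$ of $y$, ignoring directions, together with their incident edges. The relevant data of these edges are their directions, their distributions $\mu_e$, and their conditional probabilities at those vertices.

\begin{proof}[Proof of Proposition \ref{prop:chain}]
Take a path $y_0\to y_1\to\dots\to y_{k+1}$ with equal weights. The first edge carries the constant map $\chi\in\{-1,1\}$, and the others carry the identity. The two values of $\chi$ give two models with $2k+2$ states each.

The regret at $y_l$, for $l\ge1$, is at least $r_{y_l}/4$. Suppose that all regrets are at most $1/50$, so that $r_{y_l}\le0.08$. By \eqref{eq:loss} and induction, $\chi z_{y_l}\ge0.9$ for all $l\ge1$. But $y_{k+1}$ has the same $k$-th order belief, and hence the same action, in both models. So the supposition fails in one of them.
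\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The proof combines the simulation of gates by best responses \cite{DGP}, the removal of mixed values by staggered thresholds (compare \cite{PureCircuit}), and the spreading of differences in random Boolean networks \cite{DP}. Refuting a local rule by partly resampling its input is a technique used in \cite{GS}.

Fix an integer $R\ge2$ and an even integer $\ell\ge2$ with $k\le(R-1)\ell$. Put
\[
D=10^6,\qquad L=4R+3,\qquad B=4(4D)^R,\qquad W=10^6RB^2.
\]
I construct a random circuit such that, for every fixed outcome of the lottery, the expected sum of the prior-weighted regrets is at least $c_0/\ell$, with $c_0>0$ absolute. Until Step 6, the outcome of the lottery is fixed, and $\PP$ and $\EE$ refer to the circuit.

\medskip\noindent\emph{Step 1: the random circuit.}
The \emph{gates} belong to player 1. They form layers $V_0=\{1,\dots,W\}$ and $V_j=\{1,\dots,D\}\times V_{j-1}$ for $1\le j\le L$. A \emph{port} is a pair $(p,\alpha)\in\{1,\dots,D\}\times\{1,2,3\}$. Give the $3D$ ports thresholds $b_{p,\alpha}\in[-1/2,1/2]$ at mutual distance at least $1/(3D)$.

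For every $j\ge1$ and every port, draw a uniform permutation $\pi_{j,p,\alpha}$ of $V_{j-1}$. The gate $v=(p,x)\in V_j$ has the three \emph{sources} $v_\alpha=\pi_{j,p,\alpha}(x)$ and three uniform signs $\chi_{v,\alpha}$. All permutations and signs are independent.

Join $v_\alpha$ to $v$ by a \emph{wire}: a directed path with $\ell$ edges and new inner vertices, owned alternately by the two players. This wire has port $(p,\alpha)$. Its edges carry the following maps.
\begin{itemize}
\item On the first edge, $f$ is the identity with probability $1/2$. Otherwise it is a random constant with mean $-b_{p,\alpha}$.
\item On the last edge, $f(a)=\chi_{v,\alpha}a$.
\item On every other edge, $f$ is the identity.
\end{itemize}
Each gate of $V_{j-1}$ is the source of exactly one wire with each port. Every edge on a wire into $V_j$ has weight $1/(3\ell L|V_j|)$, so the weights sum to one.

An inner vertex assigns probability $1/2$ to each of its edges. A gate in layers $1,\dots,L-1$ assigns probability $1/6$ to each entering edge and $1/(6D)$ to each leaving edge. These probabilities do not depend on the layer. The number of states is at most
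\begin{equation}\label{eq:size}
48\,\ell\,WD^L\le\ell\,e^{C_1R}
\end{equation}
for an absolute constant $C_1\ge1$.

Define $\Phi_j:\{-1,1\}^{V_{j-1}}\to\{-1,1\}^{V_j}$ by
\[
\Phi_j(Z)_v=\maj\bigl(\chi_{v,1}Z_{v_1},\,\chi_{v,2}Z_{v_2},\,\chi_{v,3}Z_{v_3}\bigr).
\]
Let $Z^j=(\sgn z_v)_{v\in V_j}$ record the play under the rule. A gate $v\in V_j$ is \emph{faulty} if $Z^j_v\ne\Phi_j(Z^{j-1})_v$. Let $q_j$ be the fraction of faulty gates in $V_j$. Write $\dist$ for the normalized Hamming distance, so that $q_j=\dist(Z^j,\Phi_j(Z^{j-1}))$.

\medskip\noindent\emph{Step 2: the middle layers have nearly equal fault rates.}
Let $J=\{R+1,\dots,3R+2\}$ and $\delta=B^2/W=10^{-6}/R$. I claim that there is a number $q^*\in[0,1]$ such that
\begin{equation}\label{eq:homog}
|\EE q_j-q^*|\le\delta\quad\text{and}\quad\EE(q_j-q^*)^2\le3\delta\qquad\text{for all }j\in J.
\end{equation}

Since $k\le(R-1)\ell$, the action at a gate depends only on the wires that can be reached from it by a walk of at most $R-1$ wires. So whether a gate in a layer $j\in J$ is faulty is a function of the tree of non-backtracking walks of at most $R$ wires from it, labelled with directions, ports, and signs. All gates on these walks lie in layers $1,\dots,L-1$, so this function does not depend on $j$.

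Choose two independent uniform gates in $V_j$, and explore these walks from both, revealing the permutations as needed. A step down from $V_l$ reveals a gate that is uniform among the unused values of the relevant permutation of $V_{l-1}$. A step up from $V_l$ through port $(p,\alpha)$ reveals a gate $(p,x)$, with $x$ uniform among the unused arguments of the relevant permutation.

Compare this with an ideal exploration. It draws each gate uniformly from all of $V_{l-1}$ or $\{p\}\times V_l$, respectively, and it draws fresh signs. The two explorations can be coupled to coincide as long as the ideal one never draws the same gate twice. Each gate has $3D+3\le4D$ wires, so there are at most $B$ draws. Each draw is uniform on a set of size at least $W$. Hence the coupling fails with probability at most $\delta$.

In the ideal exploration, the two labelled trees are independent, and their common distribution does not depend on $j$. Indeed, the signs are independent and uniform. The first coordinate $p$ of a gate, which specifies the ports of its entering wires, is uniform for the root and for each gate reached downwards. For a gate reached upwards, it is given by the port used. Let $q^*$ be the probability of a fault at the root of an ideal tree. Then $|\EE q_j-q^*|\le\delta$ and $|\EE q_j^2-(q^*)^2|\le\delta$, which imply \eqref{eq:homog}.

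\medskip\noindent\emph{Step 3: each layer keeps distant inputs apart.}
Let $j_0=R+1$. Obtain a second circuit from the first by independently resampling the signs of the gates in $V_{j_0}$. Mark its quantities with a prime. The two circuits have the same distribution, and $\Phi_j'=\Phi_j$ for $j\ne j_0$. I claim that, with probability at least $1-(R+1)e^{-7W}$, the inequality
\begin{equation}\label{eq:code}
\dist\bigl(\Phi_j(Z),\Phi_j'(Z')\bigr)\ge\tfrac{18}{64}
\end{equation}
holds for all $Z,Z'$ when $j=j_0$, and for all $Z,Z'$ with $\dist(Z,Z')\ge1/4$ when $j_0<j\le j_0+R$.

Fix $j$, $Z$, and $Z'$. For $j=j_0$, the left side of \eqref{eq:code} has mean $1/2$. For $j>j_0$, let $t=\dist(Z,Z')$. The three sources of a gate are independent and uniform. If $Z$ and $Z'$ differ at one or two of the three, the uniform signs make the outputs differ with probability $1/2$. If they differ at all three, the outputs differ. So the mean is
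\[
\tfrac12\bigl(1-(1-t)^3\bigr)+\tfrac12t^3.
\]
This is increasing in $t$ and equals $19/64$ at $t=1/4$.

Consider the number of gates in $V_j$ with differing outputs. Reveal the $3|V_j|$ values of the permutations one at a time, and then the signs gate by gate. A transposition in one permutation affects at most two gates. So the resulting martingale has differences bounded by $2$ in the first phase, and by $1$ in the second. The squares of these bounds sum to $13|V_j|$. By the Azuma--Hoeffding inequality \cite{McDiarmid}, \eqref{eq:code} fails with probability at most
\[
\exp\Bigl(-\frac{(|V_j|/64)^2}{26|V_j|}\Bigr)\le e^{-9|V_{j-1}|}.
\]
There are at most $4^{|V_{j-1}|}$ pairs $(Z,Z')$, and $|V_{j-1}|\ge W$. A union bound proves the claim.

\medskip\noindent\emph{Step 4: the fault rate is not small.}
Suppose that $q^*<1/128$. Apply Chebyshev's inequality and \eqref{eq:homog} to both circuits. With probability at least
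\[
1-2(R+1)\cdot3\cdot128^2\,\delta>0.8,
\]
we have $q_j,q_j'\le1/64$ for all $j_0\le j\le j_0+R$. So some pair of circuits satisfies these bounds as well as the conclusion of Step 3. For that pair, induction on $j$, starting at $j_0$, gives
\[
\dist\bigl(Z^j,(Z')^j\bigr)\ge\tfrac{18}{64}-q_j-q_j'\ge\tfrac14\qquad(j_0\le j\le j_0+R).
\]
But no wire into $V_{j_0}$ lies on a walk of at most $R-1$ wires from $V_{j_0+R}$. Hence $Z^{j_0+R}=(Z')^{j_0+R}$, a contradiction. Therefore $q^*\ge1/128$, and
\begin{equation}\label{eq:faults}
\EE q_j\ge\tfrac1{256}\qquad\text{for all }j\in J.
\end{equation}

\medskip\noindent\emph{Step 5: faults cause regret, even with mixed actions.}
Let $\eta=1/(120D)$. Call a gate $v$ \emph{spoiled} if $r_y>\eta$ for $y=v$ or for some inner vertex $y$ of a wire into $v$. Let $\zeta_j$ be the fraction of spoiled gates in $V_j$. By \eqref{eq:loss},
\begin{equation}\label{eq:firm}
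r_y\le\eta\ \text{ and }\ |g_y|\ge\frac1{12D}\quad\text{imply}\quad z_y\sgn g_y\ge0.9.
\end{equation}
Call a wire with source $u$ and threshold $b$ \emph{tied} if $|z_u-b|<1/(6D)$. Each gate is the source of at most one tied wire. So at most a fraction $1/D$ of the gates in $V_j$ are entered by a tied wire.

Let $v=(p,x)$ be unspoiled, and suppose that none of its three entering wires is tied. At the first inner vertex of wire $\alpha$, we have $g_y=(z_{v_\alpha}-b_{p,\alpha})/2$. By \eqref{eq:firm} and induction along the wire, every inner vertex $y$ has $|z_y|\ge0.9$ and the sign of $z_{v_\alpha}-b_{p,\alpha}$. Thus $g_v$ is a sum of three numbers with absolute values in $[0.9,1]$. It has the sign of their majority, and $|g_v|\ge0.8$. By \eqref{eq:firm} again,
\begin{equation}\label{eq:gate}
z_v\cdot\maj_\alpha\bigl(\chi_{v,\alpha}\sgn(z_{v_\alpha}-b_{p,\alpha})\bigr)\ge0.9.
\end{equation}
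In particular, for $j\ge1$, at most a fraction $\zeta_j+1/D$ of the gates $v\in V_j$ have $|z_v|<0.9$.

If a source $u$ has $|z_u|\ge0.9$, then no wire leaving it is tied, and $\sgn(z_u-b)=\sgn z_u$ for every threshold $b$. By \eqref{eq:gate}, an unspoiled gate with three such sources is not faulty. For each $\alpha$, the source $v_\alpha$ of a uniform gate $v\in V_j$ is uniform in $V_{j-1}$. Hence
\[
q_j\le\zeta_j+3\zeta_{j-1}+3/D\qquad(j\ge2).
\]
Sum over $j\in J$, and use \eqref{eq:faults} and $|J|\ge L/2$. This gives
\[
\sum_{j=1}^L\EE\zeta_j\ge\frac{L}{8}\Bigl(\frac1{256}-\frac3D\Bigr)\ge\frac{L}{2400}.
\]
Different spoiled gates are witnessed by different vertices. By \eqref{eq:loss}, the expected sum of the prior-weighted regrets is therefore at least
\[
\sum_{j=1}^L|V_j|\,\EE\zeta_j\cdot\frac{\eta}{6\ell L|V_j|}\ge\frac{c_0}{\ell},
\qquad\text{where } c_0=\frac{\eta}{14400}.
\]

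\medskip\noindent\emph{Step 6: the lottery and the parameters.}
The random circuit has finitely many realizations, and its distribution does not depend on the lottery. Average the last bound over the lottery. Then some fixed circuit has a sum of ex ante regrets of at least $c_0/\ell$.

Let $C_*=9e^{4C_1}$ and $N\ge C_*k$. Choose
\[
R=\min\Bigl\{k+1,\ \Bigl\lfloor\frac{\ln(N/(3k))}{C_1}\Bigr\rfloor\Bigr\}\ge2,
\]
and let $\ell$ be the least even integer with $\ell\ge k/(R-1)$. Since $k/(R-1)\ge1$, we have $\ell\le3k/(R-1)\le3k$. By \eqref{eq:size}, the model has at most $N$ states.

Finally, $\ln(N/(3k))\ge4C_1$ and $\ln(N/(3k))\ge\frac12\ln(N/k)$. So $R-1\ge\min\{k,\ln(N/k)/(4C_1)\}$, and
\[
\frac{c_0}{\ell}\ge\frac{c_0(R-1)}{3k}\ge\frac{c_0}{12C_1}\min\Bigl\{1,\frac{\ln(N/k)}{k}\Bigr\}.
\]
This proves the theorem with $c_*=c_0/(12C_1)$. \qed

\end{document}
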